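# Sharp Size Laws for Neural Operators that Stabilize a First-Order Hyperbolic PIDE with Recycle and Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural operators can generate stabilizing gains for a whole class of PDEs, but the available guarantees only say that a sufficiently large network exists. We determine how large it must be for the first-order hyperbolic PIDE with recycle and dead time. Let $\Lambda$ be the bound on the delays multiplied by the largest growth rate of the class without recycle. As the delay bound grows, any procedure that assigns a stabilizing linear time-invariant output feedback to every plant needs $\exp((2+o(1))\Lambda)$ samples of the coefficients, $(2+o(1))\Lambda/\ln\Lambda$ continuous outputs, and $(1+o(1))\Lambda^2/(\ln 2\,\ln\Lambda)$ output bits. These bounds hold for every architecture and assume no stability margin. One explicit DeepONet attains all three and yields an exponentially stable closed loop. The main tool is an inequality showing that the set of plants stabilized by any one controller is exponentially thin.

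## 1. Introduction

Qi, Zhang and Krstic [1], building on [2, 3], proved that a DeepONet [4] can replace the kernel equations in the backstepping control of a hyperbolic partial integro-differential equation (PIDE) with recycle and dead time. One network serves a whole class of plants, provided that it is large enough.

In this paper we find the necessary and sufficient size, with matching leading constants, when the delays are long.

### 1.1. The broader question of what a controller must know

Zames [5] proposed metric entropy as a measure of the information about a plant that control requires. In multiple model adaptive control, the question becomes that of the number of controllers needed to cover an uncertainty set, and Anderson et al. [6] constructed finite coverings.

Lower bounds are harder. Without a prescribed stability margin, two distant plants may share a controller, so the usual packing argument fails. Exact tests do not help either, since simultaneous stabilizability of three plants is rationally undecidable [7].

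Other information bounds in control count different things. Data-rate theorems [8] count bits about the state of a known plant. The representation bounds of [9] concern writing down a static gain for one plant.

### 1.2. Size estimates in learning-based PDE control

The operator-learning approach now covers gain-only approximation [10], spatially varying delays [11] and nonlinear adaptive designs [12]. The size estimates in [1, 2, 11] come from general approximation theory. For accuracy $\varepsilon$, the estimate in [11, Remark 3] is $O(\varepsilon^{-2})$ sensors, $O(\varepsilon^{-1})$ basis functions and a branch network of size $O(\varepsilon^{-2/\varepsilon})$. Such estimates are only sufficient, and they do not show how the cost depends on the delay.

The lower bounds of [13, 14] concern approximation of the worst operator in a regularity class. They do not apply to stabilization, where the designer may choose which operator to learn.

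### 1.3. Results, contributions, and outline

Our main contribution is the following.

- We obtain the exact asymptotic laws for the number of sensors, outputs and bits needed to stabilize the class of [1] (Theorem 1). The lower bounds allow controllers of any order, with any margin, whether or not they come from backstepping.

There are three further contributions.

- One DeepONet attains the three laws together. Its number of weights also has the optimal exponent (Theorems 2 and 3).
- The exponential sensor bound holds for the architecture of [1] itself, although its observer contains the exact model. The cost stays exponential if point values are replaced by arbitrary linear measurements (Theorem 4).
- We prove a nonasymptotic bound on the set of plants that can share a controller (Theorem 5).

Section 2 reduces the plant to a transfer function and states the main theorem. Section 3 constructs the network and the feedback. Section 4 proves the lower bounds.

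**Notation.** Let $\mathcal T_1=\{(s,q):0\le s\le q\le1\}$ and $\mathbb C_+=\{\operatorname{Re}z>0\}$. We write $H^\infty=H^\infty(\mathbb C_+)$ and denote the Laplace transform by $\mathcal L$. The $C^1$ norm is the largest of the sup norms of a function and its first derivatives. On $\mathbb R^d$, $|\cdot|$ is the maximum norm. Constants $C$ may depend on the coefficient bounds and on quantities declared fixed. They never depend on the delays or on the size of a network.

## 2. Backstepping Representation of the PIDE and the Cost of a Design

The plant of [1] is
$$
\begin{aligned}
x_t(s,t)&=-x_s(s,t)+c(s)x(1,t-\tau)+\int_s^1f(s,q)x(q,t)\,dq,\\
x(0,t)&=U(t),\qquad y(t)=x(1,t-h).
\end{aligned}\tag{1}
$$

**Assumption 1.** The delays satisfy $0<h<\tau\le\bar\tau$.

**Assumption 2.** For fixed $\bar f,\bar c>0$, we have $\|f\|_{C^1(\mathcal T_1)}\le\bar f$, $\|c\|_{C^1[0,1]}\le\bar c$ and $c(1)=0$.

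These are the assumptions of [1], with the bounds extended to first derivatives so that the class is precompact. We denote the class of all such $\theta=(\tau,h,f,c)$ by $\mathcal P$, and set $D=1+h$.

### 2.1. Observer form and transfer function

Following Bernard and Krstic [15], let
$$
(V_fx)(s)=x(s)+\int_s^1F(s,q)x(q)\,dq,
$$
where
$$
F_s+F_q=-f(s,q)-\int_s^qF(s,r)f(r,q)\,dr,\qquad F(0,q)=0.\tag{2}
$$
Define
$$
g(r)=-F(1-r,1),\qquad \gamma(r)=(V_fc)(1-r),\qquad
\psi_f(q,z)=\mathrm e^{zq}+\int_0^qF(s,q)\mathrm e^{zs}ds .
$$
The functions $g$ and $\gamma$ are extended by zero outside $[0,1]$.

**Lemma 1.** *Problem (2) has a solution with $\|F\|_{C^1}\le C$. The operators $V_f$ and $V_f^{-1}$ have norm at most $C$ on $L^2$ and on $C^1$. If $u$ vanishes on $[s_0,1]$, so does $V_f^{-1}u$. With $\xi(t)=x(1,t)$, the function $w=V_fx$ satisfies*
$$
w_t=-w_s+g(1-s)\xi(t)+\gamma(1-s)\xi(t-\tau),\quad w(0,t)=U(t),\quad w(1,t)=\xi(t).\tag{3}
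$$
*Moreover,*
$$
\partial_q\psi_f=z\psi_f-\int_0^qf(r,q)\psi_f(r,z)\,dr,\qquad \psi_f(0,z)=1,\tag{4}
$$
$$
\int_0^1u(q)\psi_f(q,z)\,dq=\int_0^1(V_fu)(s)\,\mathrm e^{zs}ds.\tag{5}
$$

The proof is in the Appendix. Integrating (3) along characteristics gives, for $t\ge1$,
$$
\xi(t)=U(t-1)+\int_0^1\big[g(r)\xi(t-r)+\gamma(r)\xi(t-\tau-r)\big]dr .
$$
The transfer function from $U$ to $y$ is therefore $P_\theta=\mathrm e^{-Dz}/A_\theta$, where
$$
a_f=1-\mathcal Lg,\qquad
A_\theta=a_f-\mathrm e^{-\tau z}\mathcal L\gamma
=\mathrm e^{-z}\Big[\psi_f(1,z)-\mathrm e^{-\tau z}\!\int_0^1c\,\psi_f\,dq\Big].\tag{6}
$$
Since $g$ and $\gamma$ are bounded in $C^1[0,1]$, there is a constant $C_0$ with
$$
|\mathcal Lg(z)|+|\mathcal L\gamma(z)|\le\frac{C_0}{1+|z|},\qquad \operatorname{Re}z\ge0.\tag{7}
$$

The function $A_\theta$ is nonlinear in $f$, but it is exactly affine along a large subspace. Put $f^\sharp(s,q)=f(1-q,1-s)$ and $\psi_f^*(q,z)=\psi_{f^\sharp}(1-q,z)$.

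**Lemma 2.** *Let $0<s_0<1$. Suppose that $\tilde f$ is supported in $[0,s_0]\times[s_0,1]$ and $c$ is supported in $[0,s_0]$. Then, for $\theta=(\tau,h,f+\tilde f,c)$,*
$$
A_\theta=a_f-\mathrm e^{-z}\Big[\iint\tilde f(s,q)\,\psi_f(s,z)\,\psi_f^*(q,z)\,ds\,dq+\mathrm e^{-\tau z}\!\int_0^1c\,\psi_f\,dq\Big].
$$

This is also proved in the Appendix. Finally, define
$$
\lambda_*=\sup\{\operatorname{Re}z:\ a_f(z)=0,\ \|f\|_{C^1}\le\bar f\},\qquad \Lambda=\lambda_*\bar\tau .
$$
By (7), $\lambda_*\le C_0$.

**Assumption 3.** $\lambda_*>0$.

This holds whenever $\bar f>\pi^2/4$. Indeed, for constant $f>0$, equation (4) gives $a_f(0)=\cos\sqrt f$, while $a_f(z)\to1$ as $z\to+\infty$.

### 2.2. Stabilizing designs and the main result

**Definition 1.** A *controller* is a transfer function $K$, holomorphic and bounded on some right half-plane, acting by $U=-Ky$. It *stabilizes* $\theta$ if $1$, $P_\theta$, $K$ and $P_\theta K$, each divided by $1+P_\theta K$, extend to elements of $H^\infty$.

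**Definition 2.** A *design* is a map $\theta\mapsto K_\theta$ on $\mathcal P$ such that $K_\theta$ stabilizes $\theta$.

- It *uses $m$ sensors* if $K_\theta$ is determined by $\tau,h,c$ and the values of $f$ at $m$ points. The points may be chosen adaptively.
- It has *width $p$* if it factors through a map $\mathcal P\to\mathbb R^p$ that is continuous in the delays and in $(f,c)\in C^1\times C^1$.
- It *uses $b$ bits* if it takes at most $2^b$ values.

Let $m^*,p^*,b^*$ be the least possible values of $m,p,b$.

For a DeepONet, $m$ counts the samples of $f$ fed to the branch network, and $p$ counts its outputs. The width and the bits account for all plant information in the controller, including any copy of the model inside an observer.

**Theorem 1.** *Under Assumptions 1–3, as $\bar\tau\to\infty$,*
$$
\ln m^*\sim2\Lambda,\qquad p^*\sim\frac{2\Lambda}{\ln\Lambda},\qquad b^*\sim\frac{\Lambda^2}{\ln2\,\ln\Lambda}.\tag{8}
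$$
*A single design attains all three. It consists of a DeepONet with $\exp((2+o(1))\Lambda)$ weights and the feedback (12) below, and its closed loop is exponentially stable.*

The exponent for the weights is optimal, because every sensor that affects the output carries a weight. The last law in (8) says that the smallest controller covering of $\mathcal P$ has $\exp((1+o(1))\Lambda^2/\ln\Lambda)$ members.

## 3. Dead-Time Compensation under a DeepONet of Minimal Size

We use the following result of Yarotsky [16, Proposition 3], in which connections may skip layers.

> For fixed $M$ and any $\delta\in(0,\tfrac12)$, a ReLU network with $O(\ln(1/\delta))$ weights computes $xy$ within $\delta$ for all $|x|,|y|\le M$.

Fix $\sigma>\lambda_*$ and put $\varepsilon=\mathrm e^{-\sigma\bar\tau}$. Let $n$ be the least integer with $n!\ge1/\varepsilon$, so that $n\sim\sigma\bar\tau/\ln\bar\tau$. Set
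$$
\delta_j=\min\{n^{-2},\varepsilon\,j!\}\quad(0\le j<n),\qquad \delta_*=\exp(-\bar\tau^{3/2}).
$$
Let $L_j$ be the orthonormal Legendre polynomials on $[0,1]$. Denote the coefficients of $g$ and $\gamma$ in this basis by $g_j$ and $\gamma_j$.

**Definition 3.** A *code* for $\theta$ is a vector $(\hat\tau,\hat h,(\hat g_j)_{j<n},(\hat\gamma_j)_{j<n})$ with $\hat\tau,\hat h\in[0,\bar\tau]$ and
$$
|\hat\tau-\tau|,\ |\hat h-h|\le\delta_*,\qquad |\hat g_j-g_j|,\ |\hat\gamma_j-\gamma_j|\le\delta_j .
$$

The branch network produces a code, and the trunk is the fixed basis $(L_j)$. The DeepONet thus returns $\hat g=\sum\hat g_jL_j$ and $\hat\gamma=\sum\hat\gamma_jL_j$, extended by zero.

### 3.1. Accuracy and size of the DeepONet

**Theorem 2.** *For large $\bar\tau$ there is a ReLU network with $2n+2$ outputs whose rounded output is a code for every $\theta\in\mathcal P$. Its inputs are the delays and point values of $f$ and $c$. It has at most $\exp((2\sigma+o(1))\bar\tau)$ inputs and weights. The rounded output takes at most $\exp((1+o(1))(\sigma\bar\tau)^2/\ln\bar\tau)$ values.*

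**Proof.** First, we express the Legendre coefficients through an initial value problem. For $j<n$ let
$$
\Psi_j(q)=\partial_z^j\psi_f(q,0)=q^j+\int_0^qF(s,q)s^j\,ds .
$$
By (4),
$$
\Psi_j'=j\Psi_{j-1}-\int_0^qf(r,q)\Psi_j(r)\,dr,\tag{9}
$$
with $\Psi_0(0)=1$ and $\Psi_j(0)=0$ for $j\ge1$. Hence $|\Psi_j|\le C$, $|\Psi_j'|\le Cn$ and $|\Psi_j''|\le Cn^2$. The definitions and (5) give
$$
\int_0^1g(1-s)s^jds=1-\Psi_j(1),\qquad \int_0^1\gamma(1-s)s^jds=\int_0^1c\,\Psi_j\,dq.\tag{10}
$$
Each $g_j$ and $\gamma_j$ is a fixed linear combination of these moments. The absolute values of its coefficients sum to at most $\mathrm e^{Cn}$.

Second, we unroll a numerical scheme into a network. Discretize (9) by the explicit Euler method with step $1/N$, using left Riemann sums in (9) and (10). Compute each product with a sample of $f$ or $c$ within $1/N$ by Yarotsky's network.

The error per step is at most $Cn^2/N^2$. The right side of (9) is Lipschitz in $\Psi$, in the sup norm, with constant $n+\bar f$. By the discrete Gronwall inequality, the total error is at most $\mathrm e^{Cn}/N$. When this is below one, induction keeps all arguments of the products in a fixed bounded interval.

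Take $N=\lceil\mathrm e^{C_2n}/\varepsilon\rceil$ with $C_2$ large. Every Legendre coefficient is then computed within $\varepsilon/2\le\delta_j/2$. The network has $O(N^2)$ inputs and $O(nN^2\ln N)$ weights. Since $n=o(\bar\tau)$, these have the stated size.

Third, round the $j$th coefficients to the nearest multiple of $\delta_j$, and round the delays down to multiples of $\delta_*$. The result is a code. Since $\varepsilon j!<1$ for $j<n$, the logarithm of the number of possible results is at most
$$
2\sum_{j<n}\ln\frac{Cn^2}{\varepsilon\,j!}+O(\bar\tau^{3/2})
=2n\sigma\bar\tau-(1+o(1))\,n^2\ln n\sim\frac{(\sigma\bar\tau)^2}{\ln\bar\tau}.\qquad\blacksquare
$$

The last count is the Kolmogorov–Tikhomirov count for entire functions [17], applied to $\mathcal Lg$ and $\mathcal L\gamma$.

### 3.2. Output-feedback stabilization with the DeepONet gains

Given a code, put
$$
\hat D=1+\hat h,\qquad \hat k=\hat g+\hat\gamma(\cdot-\hat\tau),\qquad \hat A=1-\mathcal L\hat k .
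$$
Let $\rho$ solve the scalar Volterra equation $\rho=\hat k+\hat k*\rho$. Introduce the cutoff
$$
\varphi=\mathbf 1_{[-n/2,\,\hat D+n/2]}*\big(\mathbf 1_{[-1/2,\,1/2]}\big)^{*n}.
$$
It equals one on $[0,\hat D]$ and vanishes outside $[-n,\hat D+n]$. For $t\ge0$, define the gains
$$
k_U(t)=\varphi(t)\rho(t),\qquad k_y(t)=(\hat k+\hat k*k_U-k_U)(t+\hat D).\tag{11}
$$
Both are supported in $[0,1+\bar\tau+n]$, which lies in $[0,2\bar\tau]$ for large $\bar\tau$. The feedback is
$$
U(t)=-\int_0^{2\bar\tau}\big[k_U(r)U(t-r)+k_y(r)y(t-r)\big]dr.\tag{12}
$$

Write $X=1+\mathcal Lk_U$ and $Y=\mathcal Lk_y$. The function $\hat k+\hat k*k_U-k_U$ vanishes on $[0,\hat D]$, so
$$
\hat AX+\mathrm e^{-\hat Dz}Y=1.\tag{13}
$$
This is a predictor feedback of the finite spectrum assignment type [18]. The smooth cutoff concentrates the exponentially large part of $X$ at low frequencies, where a few moments determine the plant very accurately.

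**Theorem 3.** *For all large $\bar\tau$, every $\theta\in\mathcal P$ and every code for $\theta$, the feedback (12) stabilizes $\theta$. Moreover, the quantity*
$$
\mathcal N(t)=\|x(\cdot,t)\|_{L^2}^2+\int_{t-\tau}^t\xi^2\,dr+\int_{t-2\bar\tau}^t(U^2+y^2)\,dr
$$
*satisfies $\mathcal N(t)\le W_0\,\mathrm e^{-2t/(3\bar\tau)}\mathcal N(0)$, with $W_0$ independent of the initial data.*

**Proof.** There are four steps.

*Step 1: the model error.* If $u$ is orthogonal on $[0,1]$ to all polynomials of degree less than $j$, Taylor's formula gives $|\mathcal Lu(i\omega)|\le\|u\|_{L^2}|\omega|^j/j!$. Apply this to each term of
$$
g-\hat g=\Big(g-\sum_{j<n}g_jL_j\Big)+\sum_{j<n}(g_j-\hat g_j)L_j .
$$
We get $|\mathcal L(g-\hat g)(i\omega)|\le C\varepsilon(1+|\omega|)^n$. Jackson's theorem and $\delta_j\le n^{-2}$ also give $\|g-\hat g\|_{L^2}\le C/n$. The same bounds hold for $\gamma$. By (7), replacing $\tau$ by $\hat\tau$ changes $A_\theta$ by at most $C_0\delta_*$. Thus $E=A_\theta-\hat A$ satisfies
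$$
\|E\|_{H^\infty}\le C/n,\qquad |E(i\omega)|\le C\varepsilon(1+|\omega|)^n.\tag{14}
$$

*Step 2: the size of $X$.* Fix $\sigma_0\in(\lambda_*,\sigma)$. Then $|a_f|$ has a positive lower bound on $\operatorname{Re}z\ge\sigma_0$, uniformly in $f$. Otherwise (7) and the theorems of Montel and Hurwitz would give an admissible $a_f$ with a zero to the right of $\lambda_*$. By (6), $|A_\theta|$ also has such a bound when $\tau\ge\tau_0$, for a constant $\tau_0$.

Let $R=\max\{4C_0,\sigma_0\}$. Put $\sigma_1=\sigma_0$ if $\tau\ge\tau_0$, and $\sigma_1=R$ otherwise. Since $h<\tau$, in both cases
$$
\sigma_1\hat D\le\sigma_0\bar\tau+C .
$$
By (7) and (14), $|1/\hat A|\le C$ on
$$
\{\operatorname{Re}z\ge\sigma_1\}\cup\{\operatorname{Re}z\ge0,\ |\operatorname{Im}z|\ge R\}.
$$
As $\mathcal L\rho=\mathcal L\hat k/\hat A$, the Paley–Wiener theorem gives $\|\mathrm e^{-\sigma_1t}\rho\|_{L^2}\le C$.

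Let $\Phi(z)=\int\varphi(t)\mathrm e^{zt}dt$. Plancherel's theorem gives
$$
X(i\omega)-1=\frac1{2\pi i}\int_{\operatorname{Re}z=\sigma_1}\Big(\frac1{\hat A(z)}-1\Big)\Phi(z-i\omega)\,dz.\tag{15}
$$
The definition of $\varphi$ yields
$$
|\Phi(z)|\le(\hat D+n)\,\mathrm e^{\sigma_1(\hat D+n)}\min\{1,2/|z|\}^n\qquad(0\le\operatorname{Re}z\le\sigma_1),
$$
$$
|\Phi(i\omega)|\le\min\{\hat D+n,\,2/|\omega|\}\,\min\{1,2/|\omega|\}^n .
$$

In (15), move the two rays $|\operatorname{Im}z|\ge R$ to the imaginary axis. They contribute at most $C\int|\Phi(i\omega)|d\omega\le C\ln\bar\tau$. The rest of the contour consists of three sides of the rectangle $[0,\sigma_1]\times[-R,R]$. There,
$$
\min\{1,2/|z-i\omega|\}\le\frac{R+3}{1+|\omega|}.
$$
Therefore
$$
|X(i\omega)|\le C\ln\bar\tau+\mathrm e^{\sigma_0\bar\tau+Cn}(1+|\omega|)^{-n}.\tag{16}
$$

*Step 3: the characteristic function.* By (13),
$$
\chi:=A_\theta X+\mathrm e^{-Dz}Y=1+EX+(\mathrm e^{-Dz}-\mathrm e^{-\hat Dz})Y .
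$$
On the imaginary axis, (14) and (16) give
$$
|EX|\le\frac{C\ln\bar\tau}{n}+C\mathrm e^{-(\sigma-\sigma_0)\bar\tau+Cn}\longrightarrow0 .
$$

By Markov's inequality for polynomials, $\hat k$ has total variation at most $Cn^3$. Also $\|\rho\|_{L^1(0,2\bar\tau)}\le\mathrm e^{C\bar\tau}$. The equation for $\rho$ and (11) then show that $k_y$ has total variation at most $\mathrm e^{C\bar\tau}$. Hence $|\omega Y(i\omega)|\le\mathrm e^{C\bar\tau}$, and the last term of $\chi$ is at most $\delta_*\mathrm e^{C\bar\tau}\to0$.

So $|\chi-1|\le1/6$ on the imaginary axis for large $\bar\tau$. The function $\chi-1$ is the Laplace transform of an integrable function supported in $[0,3\bar\tau]$. Apply the maximum principle to $\chi-1$ on the right half-plane, and to $\mathrm e^{3\bar\tau z}(\chi-1)$ on the left one. This gives
$$
|\chi(z)|\ge\tfrac12\qquad\text{for }\operatorname{Re}z\ge-\alpha,\quad\alpha=1/(3\bar\tau).\tag{17}
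$$
For $K=Y/X$, the four functions in Definition 1 are $A_\theta X/\chi$, $\mathrm e^{-Dz}X/\chi$, $A_\theta Y/\chi$ and $\mathrm e^{-Dz}Y/\chi$. All belong to $H^\infty$.

*Step 4: the state.* Equations (3) and (12) give a linear Volterra system with delays for $(\xi,U)$. It has a unique solution, of at most exponential growth. Its transform is
$$
A_\theta\,\mathcal L\xi-\mathrm e^{-z}\mathcal LU=\mathcal Ld_1,\qquad
X\,\mathcal LU+\mathrm e^{-hz}Y\,\mathcal L\xi=\mathcal Ld_2,
$$
where $d_1,d_2\in L^2(0,3\bar\tau)$ depend linearly and boundedly on the initial data. The determinant is $\chi$. By (17) and the Paley–Wiener theorem, the $L^2(0,\infty)$ norm of $\mathrm e^{\alpha t}(\xi,U)$ is bounded by a multiple of $\mathcal N(0)^{1/2}$.

Finally, (3) bounds $\|w(\cdot,t)\|_{L^2}$ by the $L^2$ norms of $\xi$ and $U$ on $[t-1-\tau,t]$, together with the initial data when $t<1$. Since $x=V_f^{-1}w$, the estimate follows. $\blacksquare$

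Letting $\sigma$ decrease to $\lambda_*$ slowly enough as $\bar\tau\to\infty$, Theorems 2 and 3 give all the upper bounds in Theorem 1.

## 4. Lower Bounds: Sensors, Width, and Bits

Throughout this section, fix $f$ with $\|f\|_{C^1}<\bar f$ and a zero $\lambda\in\mathbb C_+$ of $a_f$. We can take $\operatorname{Re}\lambda$ arbitrarily close to $\lambda_*$, by scaling a nearly extremal $f$ slightly and applying Hurwitz's theorem.

We use one elementary fact about delays. Suppose $G\in H^\infty$, $d>0$, and $\mathrm e^{dz}G$ is bounded on some right half-plane. Then $\mathrm e^{dz}G$ is bounded on all of $\mathbb C_+$, and its boundary values give
$$
|G(z)|\le\|G\|_{H^\infty}\,\mathrm e^{-d\operatorname{Re}z}.\tag{18}
$$
In particular, if $K$ stabilizes $\theta$, then
$$
X_\theta=\frac1{A_\theta+\mathrm e^{-Dz}K}\in H^\infty,\qquad Y_\theta=KX_\theta\in H^\infty,\qquad A_\theta X_\theta+\mathrm e^{-Dz}Y_\theta=1.\tag{19}
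$$

### 4.1. The number of sensors

The first lemma uses the conformal mapping idea of Tannenbaum [19].

**Lemma 3.** *Let $h\ge1$. Let $a_0,a_1\in H^\infty$ satisfy $|a_i-1|\le C_0/(1+|z|)$ and $a_0(\lambda)=0$. Let $\chi_0,\chi_1$ be holomorphic in $\mathbb C_+$, and suppose that*

1. *$(1-t)\chi_0+t\chi_1$ has no zero in $\mathbb C_+$ for any $t\in[0,1]$;*
2. *$\mathrm e^{hz}(a_0\chi_1/\chi_0-a_1)$ is bounded on some right half-plane.*

*Then $|a_1(\lambda)|\le C\mathrm e^{-h\operatorname{Re}\lambda}$, where $C$ depends only on $C_0$ and $\lambda$.*

**Proof.** The quotient $\chi_1/\chi_0$ omits $(-\infty,0]$. It therefore equals $(1+S)^2/(1-S)^2$ for a holomorphic $S$ with $|S|<1$. By (18), the function
$$
G=a_0(1+S)^2-a_1(1-S)^2
$$
satisfies $|G(z)|\le8(1+C_0)\mathrm e^{-h\operatorname{Re}z}$.

We have $4|S|\le|G|+8C_0/(1+|z|)$. Hence $|S(z_0)|\le\frac12$ at a real point $z_0$ depending only on $C_0$. The Schwarz–Pick lemma gives $|1-S(\lambda)|\ge1/C$. Evaluating $G$ at $\lambda$ completes the proof. $\blacksquare$

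We also treat the observer of [1], which contains the exact coefficients and takes only its gains $\hat Q_1,\hat Q_2\in L^2(0,1)$ from the network. For $c=0$, its error system contains
$$
\begin{aligned}
\tilde x_t&=-\tilde x_s+\int_s^1f(s,q)\tilde x(q,t)\,dq-\hat Q_1(s)\tilde v(0,t),&\tilde x(0,t)&=0,\\
h\tilde v_t&=\tilde v_s-\hat Q_2(s)\tilde v(0,t),&\tilde v(1,t)&=\tilde x(1,t).
\end{aligned}\tag{20}
$$

**Theorem 4.** *Let $1\le h<\bar\tau$ and $m\ge1$.*

*(a) A design that uses $m$ sensors has $m\ge C^{-1}\mathrm e^{2h\operatorname{Re}\lambda}$.*

*(b) If the point values are replaced by arbitrary real linear functionals, chosen adaptively, then $m\ge C^{-1}\mathrm e^{h\operatorname{Re}\lambda/4}$.*

*Both bounds also hold for any generator of $\hat Q_1,\hat Q_2$ that makes (20) stable throughout the class.*

**Proof.** *Step 1: indistinguishable segments.* Let $f_t=f_0+t\tilde f$, $t\in[0,1]$, be admissible, with $\tilde f$ as in Lemma 2. Write $a_t=a_{f_t}$, which is affine in $t$. Suppose that $a_0(\lambda)=0$ and that all the plants $(\bar\tau,h,f_t,0)$ receive the same output. We claim that
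$$
|a_1(\lambda)|\le C\mathrm e^{-h\operatorname{Re}\lambda}.\tag{21}
$$

For a design, let $X_t,Y_t$ be given by (19), and set $\chi_t=a_tX_0+\mathrm e^{-Dz}Y_0$. Then $1/\chi_t=a_0X_t+\mathrm e^{-Dz}Y_t\in H^\infty$. Also $\chi_0=1$ and $a_0\chi_1-a_1=(a_0-a_1)\mathrm e^{-Dz}Y_0$. Lemma 3 gives (21).

For the observer, set
$$
\chi_t=a_t\Big(1+\int_0^1\mathrm e^{-hzs}\hat Q_2\,ds\Big)+\mathrm e^{-(1+h)z}\int_0^1\hat Q_1\psi_{f_t}\,ds .
$$
This is affine in $t$ by (A.1) in the Appendix. To find a mode $\mathrm e^{zt}$ of (20), take $\tilde v(0)=1$, solve for $\tilde v$, and then solve backward for $\tilde x$ from $\tilde x(1)=\tilde v(1)$. Integrating $(\psi_{f_t}\tilde x)'$ and using (4) gives $\tilde x(0)=\mathrm e^{(1+h)z}\chi_t(z)$. So a zero of $\chi_t$ in $\mathbb C_+$ would give a growing solution.

Furthermore, $\chi_0\to1$ uniformly as $\operatorname{Re}z\to\infty$. The function $\mathrm e^{hz}(a_0\chi_1-a_1\chi_0)$ is bounded on $\mathbb C_+$, because $\mathrm e^{-z}\psi_{f_t}$ is. Lemma 3 again gives (21).

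*Step 2: point values.* Write $\psi=\psi_f(\cdot,\lambda)$ and $\psi^*=\psi_f^*(\cdot,\lambda)$. Since $\psi(0)=\psi^*(1)=1$, there is a fixed $r\le\frac12$ such that $\operatorname{Re}\psi(s)\psi^*(q)\ge\frac12$ on $[0,r]\times[1-r,1]$.

Divide this square into $l^2$ equal cells, with $l=\lceil\sqrt{2m}\rceil$. At least half of the open cells contain none of the points queried for $f$. Place in each of them a nonnegative bump of height of order $1/l$, and call the sum $\tilde f$. We can arrange
$$
\|\tilde f\|_{C^1}\le\bar f-\|f\|_{C^1},\qquad\iint\tilde f\ge\frac1{Cl}.
$$
The queries and their answers are the same along $f+t\tilde f$. Lemma 2 gives $|a_1(\lambda)|\ge1/(Cl)$, and (21) proves (a).

*Step 3: linear functionals.* Here we use a second-order effect. Fix real smooth $u_0$ and $v_0$, supported in $[0,\frac14]$ and $[\frac12,1]$, with $\int u_0\psi\ne0$ and $\int v_0\psi^*\ne0$. Divide $[\frac14,\frac12]$ into $l>2m+4$ equal intervals. Place in each a compressed copy of one fixed nonzero smooth bump of mean zero.

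By counting dimensions, there is a real combination $u$ of these bumps, with largest coefficient of modulus one, such that:

- the $m$ functionals queried for $f$ annihilate $u_0(s)u'(q)$ and $u(s)v_0(q)$;
- $\int u\psi=\int u'\psi^*=0$.

Take
$$
f_0=f+t_1u_0(s)u'(q),\qquad\tilde f=t_2u(s)v_0(q),\qquad t_1=\frac1{Cl^2},\quad t_2=\frac1{Cl}.
$$
For large $C$ the segment is admissible, and it is indistinguishable from $f$. Lemma 2 with $s_0=\frac14$ gives $a_{f_0}(\lambda)=0$. At $z=\lambda$ we have $\psi_{f_0}^*=\psi^*$ on $[\frac12,1]$. By (A.1), $\psi_{f_0}=\psi-t_1(\int u_0\psi)\,v$, where
$$
v'=\lambda v-\int_0^qf(r,q)v(r)\,dr+u',\qquad v(0)=0 .
$$

The difference $v-u$ solves a Volterra integral equation with source
$$
\lambda\int_0^qu\,dr-\int_0^q\!\int_0^{q'}f(r,q')u(r)\,dr\,dq' .
$$
The bumps have mean zero, so the primitive of $u$ has $L^2$ norm at most $C\|u\|_{L^2}/l$. An integration by parts in $r$ then gives $\|v-u\|_{L^2}\le C\|u\|_{L^2}/l$.

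For $l=2m+C$ it follows that $|\int uv|\ge\frac12\|u\|_{L^2}^2\ge1/(Cl)$. Lemma 2 at $f_0$, with $s_0=\frac12$, now yields
$$
|a_1(\lambda)|=t_1t_2\,\Big|\mathrm e^{-\lambda}\int u_0\psi\int v_0\psi^*\int uv\Big|\ge\frac1{Cl^4}.
$$
Together with (21), this proves (b). $\blacksquare$

### 4.2. Plants that share a controller

The preimage of a network output need not contain any segment, so the other two bounds require a different argument. We average the Poisson integral constraint of Freudenberg and Looze [20] over plants. As in Frostman's method in potential theory, the averaging measure gives little mass to small balls.

Let $\nu$ be the probability measure
$$
d\nu(\omega)=\frac{\operatorname{Re}\lambda}{\pi|i\omega-\lambda|^2}\,d\omega .
$$

**Theorem 5.** *Consider plants in $\mathcal P$ with common delays, indexed by $\vartheta$ in a box $\Theta\subset\mathbb R^d$. Suppose that $A_\vartheta=a_f+BR_\vartheta$, where $B$ and $R_\vartheta$ are entire, $R_\vartheta$ is linear in $\vartheta$, $|B|\le1$ on $\mathbb C_+$, and $B(\lambda)\neq0$. Assume that*

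1. *each $A_\vartheta$ has a zero $\lambda_\vartheta$ with $|\lambda_\vartheta-\lambda|\le\kappa\operatorname{Re}\lambda$, where $\kappa<1$;*
2. *$\big\|\ln^+\big(|\vartheta|/|R_\vartheta(i\,\cdot)|\big)\big\|_{L^3(\nu)}\le H$ for every nonzero $\vartheta\in\mathbb R^d$.*

*Let $0<\delta\le1$. Let $\mu$ be a probability measure on $\Theta$ that gives mass at most $r/\delta$ to every ball of radius $r$. If one controller stabilizes $\mu$-almost every plant, then*
$$
\ln\frac1\delta\ge(1-\kappa)^2D\operatorname{Re}\lambda-3H-6-\ln\frac{3+2C_0}{|B(\lambda)|}.\tag{22}
$$

**Proof.** First, consider one stabilized plant. By (19), $Y_\vartheta(\lambda_\vartheta)=\mathrm e^{D\lambda_\vartheta}$. On the imaginary axis, $|Y_\vartheta|\le1+(1+C_0)|X_\vartheta|$. Apply the Poisson inequality to $\ln|Y_\vartheta|$ at $\lambda_\vartheta$, and use $|i\omega-\lambda_\vartheta|\ge(1-\kappa)|i\omega-\lambda|$. This gives
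$$
(1-\kappa)^2D\operatorname{Re}\lambda\le\int\ln\big(1+(1+C_0)|X_\vartheta(i\omega)|\big)\,d\nu.\tag{23}
$$

Second, we show that at a given frequency $|X_\vartheta|$ cannot be large for many plants. By (19), there is one measurable function $Z$ such that, for each stabilized $\vartheta$,
$$
X_\vartheta(i\omega)=\frac1{Z(\omega)+A_\vartheta(i\omega)}\quad\text{for almost every }\omega .
$$
Define
$$
\Xi(\vartheta,\omega)=\ln^+\frac{\delta|B(i\omega)|}{2|Z(\omega)+A_\vartheta(i\omega)|},\qquad
V(\vartheta,\vartheta',\omega)=\ln^+\frac{\delta}{|R_{\vartheta-\vartheta'}(i\omega)|}.
$$
Since $|BR_{\vartheta-\vartheta'}|\le|Z+A_\vartheta|+|Z+A_{\vartheta'}|$, we have
$$
\min\{\Xi(\vartheta,\omega),\Xi(\vartheta',\omega)\}\le V(\vartheta,\vartheta',\omega).
$$
The right side does not involve the controller. Let $v(\omega)$ be its norm in $L^3(\mu\otimes\mu)$. Drawing $\vartheta$ and $\vartheta'$ independently gives $\mu\{\Xi>t\}^2\le(v/t)^3$. Hence
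$$
\int\Xi\,d\mu\le\int_0^\infty\min\{1,(v/t)^{3/2}\}\,dt=3v(\omega).
$$

Third, we integrate over frequency. The variable $\ln^+(\delta/|\vartheta-\vartheta'|)$ exceeds $t$ with probability at most $\mathrm e^{-t}$, so its $L^3$ norm is at most $6^{1/3}<2$. Hypothesis 2 and the inequalities of Hölder and Minkowski give $\int v\,d\nu\le H+2$. Thus
$$
\iint\Xi\,d\mu\,d\nu\le3H+6 .
$$

Finally,
$$
1+(1+C_0)|X_\vartheta|\le\frac{(3+2C_0)\,\mathrm e^{\Xi}}{\delta|B|},\qquad\int\ln|B(i\omega)|\,d\nu\ge\ln|B(\lambda)| .
$$
Averaging (23) over $\mu$ proves (22). $\blacksquare$

To verify hypothesis 2 we use the Turán–Nazarov inequality [21].

> If $T$ is a linear combination of $k$ exponentials $\mathrm e^{i\alpha\omega}$ with real $\alpha$, $I$ is an interval, and $J\subset I$ has positive measure, then $\sup_I|T|\le(C|I|/|J|)^{k-1}\sup_J|T|$, with an absolute constant $C$.

**Lemma 4.** *Let $R_\vartheta(z)=\Pi_1(z)+\mathrm e^{-\tau z}\Pi_2(z)$, where $\Pi_1,\Pi_2$ are real polynomials of degree less than $n$, with coefficient vector $\vartheta\in\mathbb R^{2n}$. If $\tau/n$ exceeds a suitable constant, then hypothesis 2 holds with $H\le Cn$.*

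**Proof.** Let $|\vartheta|=1$, and expand
$$
\int_{-1}^1|R_\vartheta(i\omega)|^2(1-\omega^2)^n\,d\omega .
$$
The coefficients of a polynomial of degree less than $n$ are at most $\mathrm e^{Cn}$ times its $L^2(-\frac12,\frac12)$ norm, by Legendre expansion. So the two diagonal terms sum to at least $\mathrm e^{-Cn}$.

The cross term is twice the real part of the integral of $\mathrm e^{i\tau\omega}$ against $\Pi_1(i\omega)\Pi_2(-i\omega)(1-\omega^2)^n$. After $n$ integrations by parts, Cauchy's estimate bounds it by $(Cn/\tau)^n$. For large $\tau/n$ we therefore have
$$
M:=\max_{|\omega|\le1}|R_\vartheta(i\omega)|\ge\mathrm e^{-Cn}.
$$

Replace $i\omega$ inside $\Pi_1,\Pi_2$ by $(\mathrm e^{i\alpha\omega}-1)/\alpha$ and let $\alpha\to0$. This exhibits $R_\vartheta(i\omega)$ as a locally uniform limit of sums of at most $2n$ exponentials, so the Turán–Nazarov inequality applies to it with $k=2n$.

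Consequently, for $L\ge1$ and $t\geq0$, the set where $|R_\vartheta(i\omega)|\le M\mathrm e^{-t}$ meets $[-L,L]$ in measure at most $CL\mathrm e^{-t/(2n)}$. Its $\nu$-measure is at most $CL\mathrm e^{-t/(2n)}+C/L$. The choice $L=\mathrm e^{t/(4n)}$ makes this $C\mathrm e^{-t/(4n)}$. With the bound on $M$, this gives $H\le Cn$. $\blacksquare$

### 4.3. The width and the number of bits

**Theorem 6.** *Let $\Lambda_1=\bar\tau\operatorname{Re}\lambda$. As $\bar\tau\to\infty$,*
$$
p^*\ge(2-o(1))\frac{\Lambda_1}{\ln\Lambda_1},\qquad b^*\ln2\ge(1-o(1))\frac{\Lambda_1^2}{\ln\Lambda_1}.
$$

**Proof.** Fix $\eta\in(0,1)$. Take $\tau=\bar\tau$, $h=\bar\tau-1$ and
$$
n=\lfloor(1-\eta)\Lambda_1/\ln\Lambda_1\rfloor .
$$

*Step 1: an affine family in $\mathcal P$.* Let $\beta$ be the convolution of $n+3$ copies of the uniform probability density on $[0,1/(4n+12)]$. Then $\beta\in C^{n+1}(\mathbb R)$ is supported in $[0,\frac14]$, and $\|\beta^{(j)}\|_\infty\le(Cn)^{j+1}$ for $j\le n+1$. For $\Pi_1,\Pi_2$ as in Lemma 4, define
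$$
u=V_f^{-1}[\Pi_1(-\partial)\beta],\qquad v=V_{f^\sharp}^{-1}\beta,\qquad c=V_f^{-1}[\Pi_2(-\partial)(\beta*\beta)],
$$
and $\tilde f(s,q)=u(s)v(1-q)$.

By Lemma 1, these have the supports required in Lemma 2 with $s_0=\frac12$. Lemma 2, identity (5) and integration by parts show that the plant $(\tau,h,f+\tilde f,c)$ has
$$
A_\vartheta=a_f+BR_\vartheta,\qquad B(z)=-\mathrm e^{-z}\Big(\int\beta(s)\mathrm e^{zs}ds\Big)^2 .
$$
We have $|B|\le1$ on $\mathbb C_+$. Since $\beta$ concentrates at $\frac18$, we also have $B(\lambda)\to-\mathrm e^{-3\lambda/4}$.

Let $\Theta$ be the box in which the coefficients of $z^j$ in $\Pi_1$ and $\Pi_2$ are bounded in modulus by
$$
r_j=(C_1n)^{-j-6},\qquad0\le j<n .
$$
For large fixed $C_1$, Lemma 1 gives $\|u\|_{C^1},\|c\|_{C^1}\le Cn^{-3}$ and $\|v\|_{C^1}\le Cn^2$. So all these plants belong to $\mathcal P$ when $n$ is large.

Moreover, $BR_\vartheta\to0$ near $\lambda$, uniformly on $\Theta$. Rouché's theorem gives hypothesis 1 of Theorem 5 with $\kappa\to0$. Since $n=o(\bar\tau)$, Lemma 4 gives hypothesis 2 with $H=o(\Lambda_1)$. Thus, whenever a measure as in Theorem 5 is carried by plants that share a controller,
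$$
\ln(1/\delta)\ge(1-o(1))\Lambda_1.\tag{24}
$$

*Step 2: bits.* The set stabilized by a given controller is relatively open in $\Theta$. Indeed, $A_{\vartheta'}X_\vartheta+\mathrm e^{-Dz}Y_\vartheta=1+(A_{\vartheta'}-A_\vartheta)X_\vartheta$ is invertible in $H^\infty$ for $\vartheta'$ near $\vartheta$.

If a design uses $b$ bits, one such set has volume
$$
(2\delta)^{2n}\ge2^{-b}\prod_{j<n}(2r_j)^2,
$$
where the left side defines $\delta\le1$. The uniform measure on this set gives a ball of radius $r$ mass at most $\min\{1,(r/\delta)^{2n}\}\le r/\delta$. By (24),
$$
\begin{aligned}
b\ln2&\ge2n\ln\frac1\delta-2\sum_{j<n}\ln\frac1{r_j}\\
&\ge(2-o(1))\,n\Lambda_1-(1+o(1))\,n^2\ln n=(1-\eta^2-o(1))\frac{\Lambda_1^2}{\ln\Lambda_1}.
\end{aligned}
$$

*Step 3: width.* Suppose a design has width $p<2n$. Restrict its continuous map to the cube $[-r,r]^{2n}\subset\Theta$, where $r=r_{n-1}$.

Cover $\mathbb R^p$ by open sets of diameter at most $1/k$, with no point in more than $p+1$ of them. The connected components of their preimages form an open cover of the cube, with no point in more than $2n$ members. By Lebesgue's covering theorem [22], some member of such a cover meets two opposite faces. Being connected, it projects onto all of $[-r,r]$ in one coordinate.

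Let $k\to\infty$ along a subsequence for which this coordinate is fixed and the images converge to a point. By compactness, the fiber over that point also projects onto $[-r,r]$.

For each value of that coordinate, choose the lexicographically least point of the fiber above it. This is a Borel selection. It carries the uniform measure on $[-r,r]$ to a measure that satisfies the ball condition of Theorem 5 with $\delta=r$. All plants in the fiber receive the same controller, so (24) applies. But
$$
\ln(1/r)=(n+5)\ln(C_1n)\sim(1-\eta)\Lambda_1,
$$
a contradiction for large $\bar\tau$. Hence $p\ge2n$.

Letting $\eta\to0$ in Steps 2 and 3 proves the theorem. $\blacksquare$

**Proof of Theorem 1.** The upper bounds were obtained in Section 3. For the lower bounds, apply Theorem 4(a) with $h=\bar\tau-1$ and Theorem 6, and let $\operatorname{Re}\lambda$ approach $\lambda_*$. $\blacksquare$

**Remark 1.** If $\bar c=0$, the same proofs apply with $\gamma$ and $\Pi_2$ omitted. The sensor law is unchanged, and the laws for $p^*$ and $b^*$ are halved. A recycle loop of any fixed positive strength therefore doubles the leading-order information that the controller must hold.

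**Remark 2.** The bit bound is not caused by a few exceptional plants. If a generator succeeds only on a fixed positive fraction of the volume of $\Theta$, the bound in Step 2 changes by a constant.

## 5. Conclusion

For the PIDE with recycle and long delays, the single number $\Lambda=\lambda_*\bar\tau$ determines, to leading order, the size of a neural operator that stabilizes the whole class. The network must read exponentially many samples of the coefficients. It needs to pass on only about $2\Lambda/\ln\Lambda$ numbers, carrying about $\Lambda^2/(\ln2\,\ln\Lambda)$ bits. The Legendre coefficients of the observer form are an optimal choice for these numbers, and the gains follow from them through one scalar Volterra equation.

The results are asymptotic in the delay bound, with the coefficient bounds fixed. The lower bounds concern linear time-invariant output feedback and do not restrict controllers that identify the plant online. The optimal network is constructed explicitly, and we do not show that training finds it. Whether it does is open, as are the corresponding laws for full-state feedback and for parabolic plants.

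## Appendix. Calculations for the Kernel and the Transfer Function

**Proof of Lemma 1.** Along characteristics, (2) reads
$$
F(s,s+t)=-\int_0^s\Big[f(r,r+t)+\int_0^tF(r,r+t')f(r+t',r+t)\,dt'\Big]dr .
$$
Successive approximation gives a continuous solution with $|F(s,s+t)|\le\bar f\mathrm e^{\bar ft}$. On the right side, $s$ and $t$ enter only through $f$ and the limits of integration. Hence $\|F\|_{C^1}\le C$.

The Volterra operator $V_f$ is boundedly invertible on $L^2$ and on $C^0$. If $w=V_fx$, then
$$
x'=w'+F(s,s)x-\int_s^1F_s\,x\,dq,
$$
which gives the $C^1$ bounds. The support property follows from uniqueness for the Volterra equation on $[s_0,1]$.

For smooth solutions of (1), integration by parts gives
$$
w_t+w_s=(V_fc)(s)\,\xi(t-\tau)-F(s,1)\,\xi(t)+\int_s^1\Big[F_s+F_q+f+\int_s^qF(s,r)f(r,q)\,dr\Big]x\,dq .
$$
The bracket vanishes by (2). This proves (3), which extends to $L^2$ solutions by density.

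To obtain (4), differentiate $\psi_f$ in $q$, substitute $F_q$ from (2), and integrate the term containing $F_s$ by parts. Identity (5) is Fubini's theorem. $\blacksquare$

**Proof of Lemma 2.** Let $\Delta=\psi_{f+\tilde f}-\psi_f$. By (4), $\Delta=0$ on $[0,s_0]$. The support condition on $\tilde f$ therefore gives
$$
\Delta'=z\Delta-\int_0^qf(r,q)\Delta(r)\,dr-\int_0^q\tilde f(r,q)\psi_f(r,z)\,dr,\qquad\Delta(0)=0.\tag{A.1}
$$
In particular, $\Delta$ is linear in $\tilde f$. Applying (4) to $f^\sharp$ gives
$$
-\partial_q\psi_f^*=z\psi_f^*-\int_q^1f(q,r)\psi_f^*(r,z)\,dr,\qquad\psi_f^*(1,z)=1 .
$$
Integrate $(\psi_f^*\Delta)'$ over $[0,1]$. The terms containing $z$ and $f$ cancel, leaving $\Delta(1)=-\iint\tilde f\,\psi_f\,\psi_f^*$. Since $c\Delta=0$, substitution into (6) completes the proof. $\blacksquare$
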